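# Sharp Limits on Learning Speed-Ups under Adaptive AI Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Huang and Vishnoi, a learner who delegates tasks to an AI loses practice, forgets, and learns nothing from the AI. With one skill, such a learner is never more skilled than a no-AI baseline and eventually performs worse. We show that both conclusions fail in the multi-skill version of the model, and we determine how large the resulting speed-up can be.

Let $T$ and $T^0$ be the times needed, with and without delegation, to reach a target level of unaided skill. If the target at least halves the initial skill gap, every delegation schedule has $T\ge\sqrt{T^0}$. An explicit family of three-skill systems attains $T=\Theta(\sqrt{T^0})$ under the adaptive rule, from every interior initial state and for a suitable target. For fixed skill weights $w_i$ and AI skill $\theta_a$, the best asymptotic speed-up of the adaptive rule, over decay rates, initial states and targets, is exactly $\max\{1-\theta_a,w_{\max}\}/w_{\min}$.

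With two or more identical skills, every learner who starts with unequal skill levels and converges to mastery eventually outperforms the baseline forever, by a vanishing margin. Total loss over all time, however, increases under every nonzero schedule.

## 1 Introduction

Handing a task to an AI removes an occasion to practice it. Huang and Vishnoi [1] model the consequences with two coupled variables. Skill grows through error-driven practice and decays under delegation, and delegation grows whenever the AI outperforms the learner. They prove that the system is bistable. They also prove that a delegating learner never has more skill than the same learner without AI, and that any early gain in performance turns into a permanent deficit.

These results are proved for one skill. The same paper introduces a two-skill system in which both skills are trained by a common error, and observes that the two basins persist. It does not examine whether the comparison with the no-AI learner persists too.

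There is a reason to doubt that it does. Once the important skills are learned, the common error is small, and the remaining skills receive little training. Forgetting an important skill restores the error. This leads to our question: *can delegation to an AI that teaches nothing make a person learn faster, and if so, by how much?*

**Related work.** Later models of skill erosion study tipping and hysteresis in populations [2, 3, 4]. They use one skill variable per agent or per population, so competition between skills does not arise.

The mechanism behind our examples is known in other settings. One learned component can suppress the learning of another through a shared error. This is called blocking in conditioning [5, 6] and gradient starvation in neural networks [7]. The idea that forgetting can aid later learning appears in [8] and, for neural networks, in [9]. The closest precedents are models in which fast and slow memory traces share an error signal [10, 11]; the second of these explains the benefit of spaced study. What we add are matching upper and lower bounds on the benefit in the model of [1]. In our examples the forgetting is produced by the learner's own myopic reliance rule, with no designed schedule.

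**Our contributions.** We work with the two-skill system of [1] and its direct extension to $n$ skills.

- We prove two lower bounds on learning time that hold for every delegation schedule. The speed-up is at most $1/w_{\min}$. For targets that at least halve the skill gap, it is also at most quadratic, whatever the parameters (Theorem 3.1).
- We construct three-skill systems in which adaptive delegation attains the quadratic speed-up. The construction works for every AI skill and needs no tuning of the initial state (Theorem 3.2).
- For fixed weights and AI skill, we find the exact asymptotic speed-up available to the adaptive rule. It is nonincreasing in the skill of the AI (Theorem 3.3).
- We show that the long-run comparison of [1] can be reversed for equal weights and any decay rates. For identical skills it is reversed on the whole high-skill basin, except on the diagonal that carries the scalar model (Theorem 3.4).
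- We prove an identity showing that delegation always increases total loss over an infinite horizon (Theorem 3.5).

These results contradict no theorem of [1]. They show that its two comparisons with the baseline cannot be extended beyond one skill, and they give the bounds that hold instead.

## 2 Model

**Skills and delegation.** The learner has skills $\theta_1,\dots,\theta_n$, with weights $w_i>0$ summing to $1$ and decay rates $\Delta_i>0$. The *skill gap* is
$$x=1-\sum_i w_i\theta_i .$$
The AI has skill $\theta_a\in(0,1)$ and gap $a=1-\theta_a$. The learner delegates a fraction $p$ of tasks and adapts this fraction at rate $\kappa>0$.

**Dynamics.** The state evolves by
$$\dot\theta_i=\theta_i(1-\theta_i)\bigl(2w_i(1-p)x-\Delta_i p\,\theta_i\bigr),\tag{1}$$
$$\dot p=\kappa p(1-p)(x^2-a^2).\tag{2}$$
For $n=2$ this is the system of [1, Section A.4]. If also $w_1=w_2$ and $\Delta_1=\Delta_2$, the diagonal $\theta_1=\theta_2$ is invariant and carries the scalar model of [1]. The case $n=1$ is that model up to rescaling.

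A *schedule* is any measurable function $p:[0,\infty)\to[0,1]$ substituted into (1). Delegation is *adaptive* if $p$ solves (2). Unless stated otherwise, initial skills lie in $(0,1)$, as does $p(0)$ in the adaptive case. The *high-skill basin* $\mathcal B$ consists of the initial states whose adaptive trajectories have $x\to0$ and $p\to0$.

**No-AI baseline.** The baseline has the same initial skills and $p\equiv0$. We denote its gap by $x^0(t)$. For a target $0<\varepsilon<x(0)$, put
$$T_\varepsilon=\inf\{t:x(t)\le\varepsilon\},\qquad T^0_\varepsilon=\inf\{t:x^0(t)\le\varepsilon\}.$$
Both times refer to unaided skill. The AI's output does not count toward the target.

**Performance loss.** As in [1], the loss and the performance gap are
$$\ell=(1-p)x^2+pa^2,\qquad G(t)=\ell(t)-x^0(t)^2 .$$
For one skill, [1, Lemma 6.3] gives $x(t)\ge x^0(t)$ for all $t$. The *crossing theorem* [1, Theorem 3.5] shows that if $x(0)>a$, then $G(t)>0$ for all large $t$. Our proofs use neither result.

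## 3 Theoretical results

We begin with bounds that apply however delegation is chosen.

**Theorem 3.1 (Lower bounds for every schedule).** For every $n\ge1$, all parameters, every schedule and every $0<\varepsilon<x(0)$,
$$T_\varepsilon\ge w_{\min}T^0_\varepsilon
\qquad\text{and}\qquad
T_\varepsilon\ge\sqrt{2\bigl(1-\varepsilon/x(0)\bigr)T^0_\varepsilon}.$$
In particular, $T_\varepsilon\ge\sqrt{T^0_\varepsilon}$ whenever $\varepsilon\le x(0)/2$.

For $n=1$, the first bound says that delegation never accelerates learning. With more skills, the second bound leaves room for a quadratic speed-up, and the adaptive rule can achieve it.

**Theorem 3.2 (Quadratic speed-up).** Fix $\theta_a\in(0,1)$ and any initial state in $(0,1)^4$. For small $\delta>0$, consider adaptive delegation with
$$w=\Bigl(\frac a2,\ 1-\frac a2-\delta,\ \delta\Bigr),\qquad
\Delta=\Bigl(\frac1\delta,\ \delta^2,\ \delta^2\Bigr),\qquad
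\kappa=\frac\delta4\log\frac1\delta,$$
and the target $\varepsilon=\delta\,\frac{1-\theta_3(0)}{1+\theta_3(0)}$. The initial state lies in $\mathcal B$ for all small $\delta$, and as $\delta\to0$,
$$T_\varepsilon=\Theta(\delta^{-1}),\qquad T^0_\varepsilon=\Theta(\delta^{-2}).$$
The implied constants depend on $\theta_a$ and the initial state.

The target forces the learner to double the odds of the minor third skill. The baseline quickly masters the other two skills and is left with an error of order $\delta$. The delegating learner temporarily forgets the first skill, and the resulting error trains the third.

**Effect of AI quality on the speed-up.** Theorem 3.2 lets the weights vary. For fixed weights, we can determine the best constant.

**Theorem 3.3 (Exact speed-up of the adaptive rule).** Fix $n\ge2$, $w$, $\theta_a$ and $\kappa$, and let $m=\max\{1-\theta_a,\ w_{\max}\}$.

(a) For all decay rates there is $C=C(w,\Delta,\kappa,\theta_a)$ such that every adaptive trajectory and every target satisfy
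$$w_{\min}T^0_\varepsilon\le m\,T_\varepsilon+C\log(2+T_\varepsilon).$$

(b) For every $\eta\in(0,1)$ there are decay rates, a sequence of initial states in $\mathcal B$ with $x(0)>a$, and a sequence of targets, along which
$$T^0_\varepsilon\to\infty\qquad\text{and}\qquad
\liminf\frac{T^0_\varepsilon}{T_\varepsilon}\ge(1-\eta)\frac{m}{w_{\min}}.$$

The condition $x(0)>a$ means that the AI initially outperforms the learner, as in the crossing theorem. The theorem has three immediate consequences:

- Two skills suffice for an arbitrarily large speed-up, for every $\theta_a$ and $\kappa$.
- For equal weights, the best factor is $\max\{1,\,n(1-\theta_a)\}$.
- Letting $\theta_a\to0$ shows that the constant $w_{\min}$ in Theorem 3.1 is optimal for every weight vector.

### 3.1 Comparing performance loss over time

We next ask whether a delegating learner can stay ahead. For equal weights, the answer depends on how evenly the skills are developed. Define
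$$\sigma_i=\frac{(1-\theta_i)/\theta_i}{\sum_j(1-\theta_j)/\theta_j},\qquad Q=\sum_i\sigma_i^2 .$$
The quantity $Q$ is smallest when all skills are equal.

**Theorem 3.4 (Long-term gains).** Let $n\ge2$ and $w_i=1/n$, with $\Delta_i,\kappa,\theta_a$ arbitrary. For every initial state in $\mathcal B$, the limit $Q(\infty)$ exists and
$$G(t)=-\frac{n^4}{4}\bigl(Q(0)-Q(\infty)\bigr)\frac{\log t}{t^3}+O(t^{-3}),$$
$$T^0_\varepsilon-T_\varepsilon=\frac{n^2}{2}\bigl(Q(0)-Q(\infty)\bigr)\log\frac1\varepsilon+O(1),$$
as $t\to\infty$ and $\varepsilon\to0$. Moreover, $Q(\infty)<Q(0)$ in each of the following cases.

(i) The decay rates are equal, the initial state is in $\mathcal B$, and the initial skills are not all equal.

(ii) $\Delta_1\le\dots\le\Delta_n$, $\theta_1(0)<\dots<\theta_n(0)$, and $p(0)$ is sufficiently small. Such states lie in $\mathcal B$.

In both cases, $G(t)<0$ and $x(t)<x^0(t)$ for all large $t$.

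Case (i) shows that, within $\mathcal B$, any perturbation off the diagonal reverses the crossing theorem. Case (ii) includes the parameters $w=(\frac12,\frac12)$, $\Delta=(1,3)$ simulated in [1]. Taking $a\le1/n$ also shows that the logarithmic term in Theorem 3.3(a) cannot be improved in general.

A cumulative form of the long-run comparison does hold for any number of skills.

**Theorem 3.5 (Total loss always increases).** For every $n\ge1$, all parameters and every schedule,
$$\int_0^\infty G\,dt=\int_0^\infty p\Bigl(a^2+\frac12\sum_i\Delta_i\theta_i(1-\theta_i)\Bigr)dt\in[0,\infty].$$
The value is positive unless $p=0$ almost everywhere.

Suppose $x(0)>a$ in either case of Theorem 3.4. Then $G(0)<0$, the integral of $G$ is positive, and $G$ is eventually negative. The learner therefore gains at first, later falls behind, and finally stays ahead.

### 3.2 Overview of the proofs

All skills are driven by one quantity, the accumulated practice error $S=2\int(1-p)x\,dt$. At equal values of $S$, the delegating learner is never more skilled than the baseline. Delegation can therefore help only by making $S$ grow faster.

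**Lower bounds.** The quantity $1/x+S$ grows at rate at least $2w_{\min}$ along the baseline, and at rate at most $2$ under any schedule. This underlies Theorem 3.1. Under the adaptive rule, a gap above $a$ drives delegation up, which limits the sustainable growth rate of $S$ to $2a$. This gives Theorem 3.3(a).

**Constructions.** Theorem 3.2 follows from direct estimates. For Theorem 3.3(b), we choose $p(0)$ so that the learner spends a prescribed long time before committing to mastery. A Lyapunov function shows that practice during this time takes place at a gap close to $a$.

**Performance loss.** With equal weights, practice preserves $Q$, and under either hypothesis of Theorem 3.4 forgetting lowers it. The limit of $Q$ sets the second term of the learning curve. Theorem 3.5 follows by differentiating $\sum_i\log\theta_i$.

## 4 Details for the dynamics from Section 2

### 4.1 Practice coordinates

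Write
$$y_i=1-\theta_i,\quad z_i=\log\frac{\theta_i}{y_i},\quad q=\frac p{1-p},\quad
S(t)=2\int_0^t(1-p)x,\quad D(t)=\int_0^tp .$$
Then $x=\sum_iw_iy_i$ and $S(t)\le2t$. Equation (1) becomes $\dot z_i=2w_i(1-p)x-\Delta_ip\theta_i$, so
$$z_i(t)=z_i(0)+w_iS(t)-\Delta_i\int_0^tp\,\theta_i .\tag{3}$$
Under adaptive delegation,
$$\frac{d}{dt}\log q=\kappa(x^2-a^2),\quad
\frac{d}{dt}\log p=\kappa(1-p)(x^2-a^2),\quad
\frac{d}{dt}\log\frac1{1-p}=\kappa p(x^2-a^2).\tag{4}$$
These derivatives are bounded, so solutions exist for all time and remain interior. For measurable schedules, differential relations are meant almost everywhere.

Define
$$X(s)=\sum_i\frac{w_i}{1+e^{z_i(0)+w_is}},\qquad \tau(s)=\int_0^s\frac{du}{2X(u)} .$$
The baseline accumulates practice $s$ at time $\tau(s)$, and its gap is then $X(s)$. Hence $T^0_\varepsilon=\tau(s_\varepsilon)$, where $X(s_\varepsilon)=\varepsilon$.

**Lemma 4.1 (Comparison at equal practice).** For every schedule:

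(a) $X(S(t))\le x(t)\le e^{\Delta_{\max}D(t)}X(S(t))$. In particular, $S(T_\varepsilon)\ge s_\varepsilon$ if $T_\varepsilon<\infty$.

(b) $e^{-z_i(t)}\le e^{-z_i(0)-w_iS(t)}+\Delta_it$.

*Proof.* The decay term in (3) lies between $0$ and $\Delta_{\max}D(t)$, which gives (a). For (b), the function $u=e^{-z_i}$ satisfies
$$\dot u=-w_i\dot Su+\Delta_ipy_i\le-w_i\dot Su+\Delta_i .$$
Integrate, using $\dot S\ge0$. ∎

**Lemma 4.2 (Reciprocal gap).**

(a) For every schedule, $\dfrac{d}{dt}\dfrac1x+w_{\max}\dot S\le2w_{\max}$.

(b) For $0\le s\le s'$,
$$2w_{\min}\bigl(\tau(s')-\tau(s)\bigr)\le\frac1{X(s')}-\frac1{X(s)}+s'-s .$$

*Proof.* Every skill vector satisfies
$$w_{\min}x-x^2\le\sum_iw_i^2y_i(1-y_i)\le w_{\max}\,x(1-x).$$
The left inequality uses $\sum_i(w_iy_i)^2\le x^2$. The right one uses $\sum_iw_iy_i^2\ge x^2$.

Dropping the decay term in (1) gives
$$\frac d{dt}\frac1x\le\frac{2(1-p)}x\sum_iw_i^2y_i(1-y_i)\le2w_{\max}(1-p)(1-x),$$
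which proves (a). The left inequality gives $-X'\ge w_{\min}X-X^2$, that is, $(1/X)'+1\ge2w_{\min}\tau'$. This proves (b). ∎

### 4.2 Entering the high-skill regime

Delegation is adaptive in this subsection. Put
$$q_*=a\min_i\frac{w_i}{\Delta_i},\qquad U=\{x<a,\ q<q_*\}.$$
The set $U$ is relatively open in the closed cube.

**Lemma 4.3 (Trapping region).** Suppose $x(t_0)\le a$, $q(t_0)\le q_*$, and $\min_iz_i(t_0)\ge-Z$ with $Z\ge1$.

(a) The trajectory lies in $U$ for all $t>t_0$.

(b) It reaches $x\le3a/4$ by time $t_0+CZ$. From the first such time $t\ge t_0$ onward, $x\le3a/4$ and $\frac d{dt}\log q\le-\frac7{16}\kappa a^2$.

(c) For each $\varepsilon>0$, we have $x(t)\le\varepsilon$ for all $t\ge t_0+C_\varepsilon Z$.

Here $C$ depends only on the parameters, and $C_\varepsilon$ also on $\varepsilon$. In particular, the trajectory lies in $\mathcal B$.

*Proof.* By the choice of $q_*$,
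$$\dot z_i\ge\frac{w_i}{1+q}\Bigl(2x-\frac{aq}{q_*}\Bigr).\tag{5}$$
While $q<2q_*$, this gives $\dot x<0$ whenever $x=a$. So $x<a$ after $t_0$, and $q$ strictly decreases by (4). Thus $q$ never reaches $2q_*$, and (a) follows.

While $x\ge3a/4$, inequality (5) gives $\dot z_i\ge w_ia/(2(1+q_*))$ for all $i$. Since $x\le e^{-\min_iz_i}$, this phase lasts at most $CZ$. The level $3a/4$ cannot be crossed upward afterward. Together with (4), this proves (b).

After a further time depending only on $\varepsilon$ and the parameters, $aq/q_*\le\varepsilon$. Each $z_i$ drops by a bounded amount during that time. From then on, $\dot z_i\ge w_i\varepsilon/(1+q_*)$ whenever $x\ge\varepsilon$, and the argument for (b) gives (c). ∎

Let $E\in[0,\infty]$ be the infimum of the times at which the trajectory lies in $U$.

**Lemma 4.4 (Delayed entry).** Fix the initial skills, and suppose that $E<L$ when $p(0)=p_{\min}>0$. Then some $p(0)\in(p_{\min},1)$ gives $E=L$. The resulting trajectory satisfies
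$$S(L)\ge2a\bigl(L-D(L)\bigr)-C\sqrt L,\qquad \int_0^Lpx\le aD(L)+C,\tag{6}$$
where $C$ depends only on the parameters and $p_{\min}$.

*Proof.* As a function of $p(0)$, the time $E$ is upper semicontinuous because $U$ is open. If $t<E$, Lemma 4.3(a) shows that the trajectory avoids $\overline U$ on $[0,t]$, and so do nearby trajectories. Hence $E$ is also lower semicontinuous.

Since $\frac d{dt}\log q\ge-\kappa$, we have $E\to\infty$ as $p(0)\to1$. The intermediate value theorem gives a trajectory with $E=L$. It has $x(L)\le a$ and $q(L)\le q_*$.

Before time $L$, the inequality $q<q_*$ forces $x\ge a$, and hence $\dot q\ge0$. So $q\ge\min\{q(0),q_*\}$ on $[0,L]$. The function
$$V=\frac{x^2-a^2}{q}+\frac12\sum_i\Delta_i\theta_i^2$$
therefore satisfies $|V|\le C$ on that interval. Since $\partial V/\partial\theta_i=-\dot z_i/p$,
$$\dot V=-\frac\kappa q(x^2-a^2)^2-\frac1p\sum_i\theta_iy_i\dot z_i^2\le-\kappa a^2(1-p)(x-a)^2 .$$
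Thus $\int_0^L(1-p)(x-a)^2\le C$. Cauchy–Schwarz gives $\int_0^L(1-p)|x-a|\le C\sqrt L$, which proves the first bound in (6).

For the second, use $x\le a+(x^2-a^2)/(2a)$. By (4),
$$\int_0^Lp(x^2-a^2)=\frac1\kappa\log\frac{1-p(0)}{1-p(L)}\le\frac{\log(1+q_*)}\kappa .\qquad∎$$

## 5 Proofs from Section 3

We abbreviate $T=T_\varepsilon$ and $T^0=T^0_\varepsilon$. In proving lower bounds, we may assume $T<\infty$.

### 5.1 Proof of Theorem 3.1: lower bounds for every schedule

Let $H=1/\varepsilon-1/x(0)>0$. Integrating Lemma 4.2(a) and using $S(T)\ge s_\varepsilon$ gives
$$2T\ge\frac H{w_{\max}}+s_\varepsilon\ge H+s_\varepsilon .$$
By Lemma 4.2(b), $H+s_\varepsilon\ge2w_{\min}T^0$. This proves the first bound.

Since $X\ge\varepsilon$ on $[0,s_\varepsilon]$, we also have $s_\varepsilon\ge2\varepsilon T^0$. Hence $T\ge\sqrt{Hs_\varepsilon}\ge\sqrt{2\varepsilon HT^0}$, which is the second bound. ∎

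### 5.2 Proof of Theorem 3.2: quadratic speed-up

Constants $c,C>0$ depend only on $a$ and the initial state, and $\delta$ is sufficiently small. Put $h=1/(a^2\delta)$. Steps 1–3 concern times in $[0,\delta^{-3/2}]$. On this interval, decay lowers each of $z_2,z_3$ by at most $\delta^{1/2}$ in total.

**Step 1: delegation declines.** Since $\kappa\to0$, we have $1-p\ge(1-p(0))/2$ on any fixed time interval for small $\delta$. On such an interval, whenever $y_2\ge a/16$,
$$\dot z_2\ge2w_2^2(1-p)y_2-\delta^2\ge c .$$
So $y_2\le a/16$ at some time before a constant $t_0$. For $t\ge t_0$ it follows that $y_2\le a/8$, and
$$x\le a/2+a/8+\delta\le3a/4 .$$
Now $\kappa a^2h=\frac14\log(1/\delta)$ and $\frac7{64}>\frac1{10}$, so (4) gives
$$q(t)\ge q(0)\,\delta^{t/(4h)}\quad(t\ge0),\qquad q(t)\le2q(0)\,\delta^{t/(10h)}\quad(t\ge t_0).\tag{7}$$

**Step 2: the first skill is forgotten and the third is trained.** On $[0,2h]$, the first bound in (7) gives $\Delta_1p\ge c\delta^{-1/2}$. Therefore $\dot z_1\le1-c\delta^{-1/2}\theta_1\le-1$ whenever $\theta_1\ge0.1$. It follows that $\theta_1\le0.1$ throughout $[h,2h]$.

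The second bound in (7) gives $p\le0.1$ on $[h,2h]$. Hence
$$S(2h)\ge2\,(0.9)^2\,\frac a2\,h\ge\frac{0.81}\delta .$$
By (3), $z_3(t)\ge z_3(0)+0.8$ for $t\ge2h$. The target equals $\delta/(1+2e^{z_3(0)})$, and $e^{0.8}>2$. So there is a constant $\gamma>0$ such that
$$w_3y_3(t)\le\varepsilon-\gamma\delta\qquad(t\ge2h).\tag{8}$$

**Step 3: the first two skills are mastered.** For $t\ge40h$, (7) gives $q\le\delta^3$. Since $q_*=a^2\delta/2$, the trajectory is then in $U$, so the initial state lies in $\mathcal B$.

Let $i\in\{1,2\}$. Lemma 4.1(b) gives $z_i(40h)\ge-C\log(1/\delta)$. For $t\ge40h$ we have $\Delta_ip\le\delta^2$ and $1-p\ge\frac12$. Thus, whenever $y_i\ge\gamma\delta$,
$$\frac d{dt}\bigl(z_i+e^{z_i}\bigr)=\frac{\dot z_i}{y_i}\ge w_i^2-\frac{\delta^2}{y_i}\ge\frac{w_i^2}2 .$$
In that range, $z_i+e^{z_i}\le2/(\gamma\delta)$. So within a further time $C/\delta$, both $y_1$ and $y_2$ are at most $\gamma\delta$, and they remain so. With (8), this gives $T\le C/\delta$.

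**Step 4: the baseline is slow.** The third term of $X$ shows that $s_\varepsilon\ge(\log2)/\delta$. Also, $X(s)\le\delta+Ce^{-as/2}\le2\delta$ for $s\ge C\log(1/\delta)$. Hence
$$T^0\ge\frac{(\log2)/\delta-C\log(1/\delta)}{4\delta}\ge\frac1{6\delta^2}.$$
Theorem 3.1 gives $T^0\le T^2$, which supplies the two remaining bounds. ∎

### 5.3 Proof of Theorem 3.3(a): the adaptive lower bound

We split $[0,T]$ into three intervals, which contribute the rates $w_{\min}$, $a$ and $w_{\max}$.

**Negligible delegation.** Put $p_1=1/\bigl((1+\Delta_{\max})(2+T)^2\bigr)$. Let $t_1$ be the first time in $[0,T]$ with $p\ge p_1$, or $T$ if there is none. On $[0,t_1]$ we have $\Delta_{\max}D\le1/(2+T)$. By Lemma 4.1(a),
$$\frac d{dt}\tau(S)=\frac{(1-p)x}{X(S)}\le e^{1/(2+T)}\le1+\frac2{2+T}.$$
Thus $\tau(S(t_1))\le t_1+2$. If $S(t_1)\ge s_\varepsilon$, then $T^0\le T+2$ and we are done.

Otherwise $t_1<T$ and $p(t_1)\ge p_1$. Apply Lemma 4.2(b) between $S(t_1)$ and $s_\varepsilon$. Using $X(S(t_1))\le x(t_1)$ and $s_\varepsilon\le S(T)$, we obtain
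$$2w_{\min}T^0\le2w_{\min}(t_1+2)+\Bigl(\frac1\varepsilon-\frac1{x(t_1)}\Bigr)+S(T)-S(t_1).\tag{9}$$

**Final approach.** Define $t_2$ by
$$\frac1\varepsilon-\frac1{x(t_1)}=2w_{\max}(T-t_2).$$
Lemma 4.2(a) gives $\frac d{dt}(1/x)\le2w_{\max}$, so $t_1\le t_2\le T$. For $t\in[t_2,T]$ it also gives
$$\frac1{x(t)}\ge\frac1\varepsilon-2w_{\max}(T-t)\ge1+2w_{\max}(t-t_2).$$
Consequently $S(T)-S(t_2)\le\log(1+2T)/w_{\max}$.

**The middle interval.** From $2x\le2a+(x^2-a^2)/a$ and (4),
$$\dot S\le2a+\frac1{\kappa a}\frac d{dt}\log p .$$
Hence $S(t_2)-S(t_1)\le2a(t_2-t_1)+\log(1/p_1)/(\kappa a)$.

Substituting into (9) yields
$$w_{\min}T^0\le w_{\min}t_1+a(t_2-t_1)+w_{\max}(T-t_2)+C\log(2+T).$$
Each of the three rates is at most $m$. ∎

### 5.4 Proof of Theorem 3.3(b): matching constructions

We approach the ratio $a/w_{\min}$ when $a>w_{\min}$, and the ratio $w_{\max}/w_{\min}$ when $a<w_{\max}$. One of these applies and equals $m/w_{\min}$, unless $a=w_{\min}=w_{\max}$.

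All initial skills below are at most $\theta_a/2$. Thus $x(0)>a$ and $z_i(0)\le0$. Constants are independent of the large parameter $L$.

**Case 1: $a>w_{\min}$.** Let skill $n$ have the smallest weight. Give every skill the decay rate $\Delta=4/(\eta\theta_a)$. Set
$$\theta_i(0)=\frac{\theta_a}2\ \ (i<n),\qquad z_n(0)=-N,\qquad N=2a(1-\eta)w_{\min}L,\qquad\varepsilon=\frac{w_{\min}}2 .$$

Consider first the boundary trajectory with these $\theta_i(0)$ for $i<n$ and with $\theta_n=p=0$. Its gap tends to $w_{\min}<a$, so it enters $U$. By continuous dependence, there is a fixed $p_{\min}>0$ for which $E$ stays bounded as $N\to\infty$. For large $L$, Lemma 4.4 then provides a trajectory with $E=L$, and the constants in (6) are uniform in $L$.

By (3) and Lemma 4.1(b), for each $i$,
$$\Delta\int_0^Lp\,\theta_i\le\log\bigl(1+\Delta Le^{z_i(0)+w_iS(L)}\bigr)\le2L+O(\log L).$$
Average over $i$ with weights $w_i$ and use (6):
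$$\theta_aD(L)-C\le\int_0^Lp(1-x)\le\frac{2L}\Delta+O(\log L).$$
So $D(L)\le\eta L/2+O(\log L)$. By (6) again, $S(L)\ge2a(1-\eta)L$ for large $L$.

It follows that $z_n(0)+w_nS(L)\ge0$. Lemma 4.1(b) now gives $z_i(L)\ge-O(\log L)$ for all $i$. By Lemma 4.3, the trajectory lies in $\mathcal B$ and $T\le L+O(\log L)$.

For the baseline, the last term of $X$ gives $s_\varepsilon\ge N/w_{\min}$. Also $X(s)\le w_{\min}+Ce^{-w_{\min}s}$. Hence
$$T^0\ge\frac N{2w_{\min}^2}-O(1)=(1-\eta)\frac a{w_{\min}}L-O(1).$$
Letting $L\to\infty$ completes this case.

**Case 2: $a<w_{\max}$.** Let skill $1$ have the largest weight, and put $\beta=1-a/w_1>0$. Set
$$\Delta_1=\frac8\beta,\qquad\Delta_i=\frac{aw_i}2\ \ (i\ge2),\qquad\theta_i(0)=\frac{\theta_a}2\ \ (\text{all }i),\qquad\varepsilon=L^{-2}.$$
The baseline enters $U$, so $E$ is finite for some fixed $p(0)=p_{\min}>0$. For large $L$, take the trajectory with $E=L$ from Lemma 4.4.

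We always have $\theta_1\ge1-x/w_1$. In particular, $\theta_1(L)\ge\beta$. By (6) and (3),
$$\beta D(L)-C\le\int_0^Lp\,\theta_1\le\frac{2L+C}{\Delta_1}.$$
Thus $D(L)\le L/4+C$, and (6) gives $S(L)\ge aL$ for large $L$. By (3),
$$z_i(L)\ge z_i(0)+aw_iL/2\qquad(i\ge2).$$

Lemma 4.3 now applies at time $L$ with $Z=O(1)$. The trajectory lies in $\mathcal B$. Uniformly in $L$, we have $p(L+u)\le Ce^{-cu}$ and $x(L+u)\to0$ as $u\to\infty$. The total decay after time $L$ is therefore bounded, so
$$\sum_{i\ge2}w_iy_i(t)\le Ce^{-aw_{\min}L/2}=o(\varepsilon)\qquad(t\ge L).\tag{10}$$

For the first skill, $x\ge w_1y_1$ gives
$$\frac d{dt}e^{z_1}\ge2w_1^2(1-p)\theta_1-\Delta_1p\,e^{z_1}.$$
Choose $u$, independent of $L$, so that for all $t\ge L+u$,
$$(1-p(t))\,\theta_1(t)\exp\Bigl(-\Delta_1\int_{L+u}^\infty p\Bigr)\ge1-\eta .$$
Integration gives $e^{z_1(t)}\ge2w_1^2(1-\eta)(t-L-u)$. Combining this with $y_1\le e^{-z_1}$, (10) and $L=o(1/\varepsilon)$, we get
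$$T\le\frac{1+o(1)}{2(1-\eta)w_{\max}\,\varepsilon}.$$

The baseline does not depend on $L$. It has $X(s)\sim Ke^{-w_{\min}s}$ for some $K>0$, so $\tau(s)\sim1/(2w_{\min}X(s))$. Hence $T^0\sim1/(2w_{\min}\varepsilon)$, which completes this case.

**Case 3: $a=w_{\min}=w_{\max}$.** Here $m/w_{\min}=1$. Fix any decay rates and take $\theta_i(0)=\theta_a/2$. For each $\varepsilon$, continuous dependence gives a small $p(0)>0$ whose trajectory enters $U$ and has $T\le T^0+1$. Let $\varepsilon\to0$. ∎

### 5.5 Proof of Theorem 3.4: long-term gains

**Evolution of $Q$.** We have $\sigma_i=e^{-z_i}/\sum_je^{-z_j}$. With equal weights, the practice terms cancel:
$$\dot\sigma_i=p\,\sigma_i\Bigl(\Delta_i\theta_i-\sum_j\sigma_j\Delta_j\theta_j\Bigr).$$
Therefore
$$\dot Q=p\sum_{i,j}\sigma_i\sigma_j(\sigma_i-\sigma_j)(\Delta_i\theta_i-\Delta_j\theta_j).\tag{11}$$
Along the baseline, $Q$ is constant. In $\mathcal B$, (4) gives $p=O(e^{-ct})$, so $Q(t)=Q(\infty)+O(e^{-ct})$.

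**The learning curve.** Equation (1) gives
$$\frac d{dt}\frac1x=2(1-p)\Bigl(\frac1n-x\sum_i\Bigl(\frac{y_i}{nx}\Bigr)^2\Bigr)-\frac p{nx^2}\sum_i\Delta_i\theta_i^2y_i .$$
The last term is $O(p/x)$. It is exponentially small, because $1/x=O(1+t)$ by Lemma 4.2(a).

Since $y_i=\theta_ie^{-z_i}$ and $\theta_i=1-O(x)$, we have $y_i/(nx)=\sigma_i(1+O(x))$. Thus
$$\frac d{dt}\frac1x=\frac2n-2Q(\infty)\,x+O(x^2)+O(e^{-ct}).$$
As $x\to0$, this first gives $x\sim n/(2t)$. Substituting back gives $1/x=2t/n+O(\log t)$, so $x=n/(2t)+O(t^{-2}\log t)$. One more substitution yields
$$\frac1{x(t)}=\frac{2t}n-nQ(\infty)\log t+O(1).$$
Consequently,
$$x(t)^2=\frac{n^2}{4t^2}+\frac{n^4Q(\infty)}4\,\frac{\log t}{t^3}+O(t^{-3}),\qquad
T_\varepsilon=\frac n{2\varepsilon}+\frac{n^2Q(\infty)}2\log\frac1\varepsilon+O(1).$$
The same calculation applies to the baseline, with $Q(0)$ in place of $Q(\infty)$. Since $\ell=x^2+O(p)$, subtraction proves both expansions. It also shows that $x(t)<x^0(t)$ eventually if $Q(\infty)<Q(0)$.

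**The sign.** The differences $\sigma_i-\sigma_j$ and $\theta_i-\theta_j$ have opposite signs. In case (i), every term of (11) is therefore nonpositive, and some term is negative at $t=0$. So $Q(\infty)<Q(0)$.

In case (ii), choose $t_0$ with $x^0(t_0)<3a/4$. For small $p(0)$, we have $x(t_0)<3a/4$ and $q\le q(0)e^{\kappa t_0}\le q_*$ on $[0,t_0]$. Lemma 4.3 shows that the state lies in $\mathcal B$ and that $D(\infty)=O(p(0))$.

By (3), each difference $z_i-z_j$ changes by at most $\Delta_{\max}D(\infty)$. The strict order of the skills is thus preserved when $p(0)$ is small. The numbers $\Delta_i\theta_i$ have the same strict order, so (11) is negative at all times. ∎

### 5.6 Proof of Theorem 3.5: total loss

By (1),
$$\frac d{dt}\sum_i\log\theta_i=2(1-p)x^2-p\sum_i\Delta_i\theta_iy_i .$$
Hence
$$\ell=\frac12\,\frac d{dt}\sum_i\log\theta_i+p\Bigl(a^2+\frac12\sum_i\Delta_i\theta_iy_i\Bigr).\tag{12}$$
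In particular, the total loss of the baseline is the finite number $-\frac12\sum_i\log\theta_i(0)$.

If $D(\infty)=\infty$, both sides of the claimed identity are infinite, since $\ell\ge pa^2$.

Suppose $D(\infty)<\infty$. If $S$ were bounded, Lemma 4.1(a) would bound $x$ away from zero, and then $S=2\int(1-p)x$ would diverge. So $S\to\infty$, and (3) gives $\theta_i\to1$ for every $i$. Integrate (12) and subtract the total loss of the baseline. ∎

## 6 Conclusion, limitations, and future work

When several skills share one error signal, the forgetting caused by delegation can shorten the time to a given level of unaided skill. For targets that at least halve the gap, the speed-up is at most quadratic, and the adaptive rule can attain this order. For fixed weights and AI skill, the rule's best asymptotic factor is $\max\{1-\theta_a,w_{\max}\}/w_{\min}$. The scalar comparisons of [1] therefore do not extend to several skills, although delegation still increases total loss.

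These are statements about a stylized model, and they do not show that AI use typically helps learning. The quadratic example needs widely separated decay rates and slow adaptation. The examples in Theorem 3.3(b) use a specially chosen initial reliance. The permanent advantage in Theorem 3.4 is only of order $t^{-3}\log t$. All the examples lie in the high-skill basin, so they do not lessen the risk of collapse identified in [1].

Two questions remain open. One is the exact speed-up when the decay rates are also prescribed. The other is which systems with unequal weights satisfy the crossing theorem from every initial state.
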